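# Dimension Lower Bounds for Learning with State-Dependent Fractional Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Zhang and Liu model stochastic gradient noise as fractional Gaussian noise with Hurst parameter $H$, multiplied by a coefficient $\sigma(t,w)$, and argue that a larger $H$ gives faster convergence. We determine how fast any algorithm can converge in this model when the drift is strongly monotone and Lipschitz. The coefficient is unknown, may depend on time, may have any number of columns, and is bounded at the origin and Lipschitz in the Frobenius norm. After $T$ steps in dimension $d\ge2$, the minimax error at confidence $3/4$ has order $T^{-1/2}$ if $H=1/2$. For every other $H$, it has order
$$\min\{1,\ T^{-1/2}+T^{H-1}+\sqrt d\,T^{2H-2}\}.$$
Both short-range and long-range memory therefore rule out dimension-free guarantees in this class. Even for quadratic losses with condition number at most 3, a small fixed accuracy requires $\Omega(d^{1/(5-4H)})$ steps, while $O(d^{1/(4-4H)})$ steps suffice. For stochastic gradient descent with deterministic learning rates at most the inverse smoothness constant, $\Omega(d^{1/(4-4H)})$ steps are necessary even when $\sigma$ does not depend on time.

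## I. Introduction

Two papers from 1951 took different views of random error. Hurst found that river records are correlated over long periods [1]. Robbins and Monro showed that an equation can be solved from noisy evaluations if each error is centered given the past [2]. Their method now trains models with millions of weights, and its classical guarantees depend on the total noise variance and not on the number of weights. We ask whether this remains true for noise with the kind of memory that Hurst observed.

To minimize a loss $f:\mathbb R^d\to\mathbb R$, stochastic gradient descent (SGD) iterates
$$w_{t+1}=w_t-\eta_tY_t,\qquad Y_t=g(w_t)+\nu_t, \tag{1}$$
where $g=\nabla f$ and $\nu_t$ is the gradient noise. In general stochastic approximation, the drift $g$ need not be a gradient, and the goal is its root $w^*$. For smooth strongly convex losses and conditionally centered noise, suitable learning rates give error $O(T^{-1/2})$ with no explicit dependence on $d$ [3].

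Tan, Zhang and Liu [4] reported short-range memory in the gradient noise of neural networks. They proposed to regard (1) as the Euler scheme of
$$\mathrm dw_t=-g(w_t)\,\mathrm dt+\sigma(t,w_t)\,\mathrm dB^H_t,$$
where $B^H$ is fractional Brownian motion (FBM) and $\sigma$ has linear growth, is Lipschitz in $w$, and is Hölder in $t$. After absorbing a sign and a power of the time step into $\sigma$, the model reads
$$Y_t=g(w_t)+\sigma(t,w_t)\,\xi_t, \tag{2}$$
where $\xi_t$ is fractional Gaussian noise (FGN). From a discretization bound of Mishura and Shevchenko [5], they inferred that convergence improves as $H$ grows.

Several works treat memory that enters additively. Anantharam and Borkar [6] proved asymptotic convergence under long-range dependence. For strongly monotone drifts and additive FGN with $H>1/2$, Chandak et al. [7] obtained mean square error $O(T^{2H-2})$. Koloskova et al. [8] gave dimension-free bounds for gradient descent with linearly correlated additive noise, and Lucchi et al. [9] studied injected fractional noise. For Markovian data, multiplicative noise is known to bias constant-step iterations [10], [11], and lower bounds are known in terms of the mixing time [12].

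### A. Issues

The first issue is the meaning of convergence. The bound in [5] compares an Euler scheme with a continuous process. It does not say how quickly that scheme, or any other algorithm, approaches $w^*$.

The second issue is the dependence of $\sigma$ on the weights. At a fixed point $w$, the noise in (2) is centered, with variance $\|\sigma(t,w)\|_F^2$. An iterate, however, is built from earlier noise, which is correlated with $\xi_t$. The additive theory does not cover this feedback. A bias found for one recursion also leaves open whether another algorithm can remove it.

### B. Contributions

Under Assumptions 1 and 2 below, we prove the following.

1. For strongly monotone drifts, we find the minimax error in model (2) up to constants depending only on $H$. For every $H\ne1/2$ it contains the term $\sqrt d\,T^{2H-2}$.
2. For well-conditioned quadratic losses and $H\neq1/2$, reaching a small fixed accuracy with $n$ gradient evaluations during $T$ steps requires $nT^{4-4H}=\Omega(d)$. This bound on the product is attained.
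3. For SGD with deterministic learning rates at most the inverse smoothness constant, the term $\sqrt d\,T^{2H-2}$ already appears with a quadratic loss and a square, time-independent $\sigma$.

We know of no earlier lower bound for all algorithms in which temporal correlation forces polynomial dependence on the dimension.

Two ideas are borrowed. The lower bounds use the principle behind fingerprinting arguments in privacy: an accurate high-dimensional estimate must correlate with the noise in its data [13], [14]. The upper bound limits such correlation by injecting noise, as in adaptive data analysis [15], [16]. The new ingredient is an exact masking construction based on the entrywise reciprocal of the FGN covariance matrix.

Section II collects facts about FGN. Section III states the upper and lower bounds, Section IV treats special cases, and Section V concludes. Complete proofs are in the appendices.

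## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\preceq$, $\circ$ and $\otimes$ denote the semidefinite order, the entrywise product and the Kronecker product. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $H$. Throughout,
$$\alpha=2-2H,\qquad \beta=\min\{1/2,\,1-H\}.$$

**Definition 1.** FBM with parameter $H\in(0,1)$ is the centered Gaussian process with covariance $\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$ [17]. Standard FGN in $\mathbb R^m$ has independent coordinates, each distributed as $(B^H_t-B^H_{t-1})_{t\ge1}$. Thus $\mathbb E[\xi_s\xi_t^\top]=\gamma(t-s)I_m$, where
$$\gamma(\ell)=\tfrac12\left(|\ell+1|^{2H}-2|\ell|^{2H}+|\ell-1|^{2H}\right).$$

***Sign of the memory.*** If $H=1/2$, the $\xi_t$ are independent. Otherwise, strict convexity or concavity of $x^{2H}$ shows that for every $\ell\ne0$, the number $\gamma(\ell)$ is nonzero and has the sign of $2H-1$. As in [4], short-range memory means $H<1/2$.

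***Decay of the memory.*** For $H\ne1/2$, Taylor expansion gives
$$\gamma(\ell)=H(2H-1)\,\ell^{-\alpha}\left(1+O(\ell^{-2})\right). \tag{3}$$
In particular, $|\gamma(\ell)|\asymp\ell^{-\alpha}$ for all $\ell\ge1$.

## III. Methodology

An instance is a pair $(g,\sigma)$ satisfying two assumptions, whose constants we fix for simplicity.

**Assumption 1.** The root $w^*$ of $g:\mathbb R^d\to\mathbb R^d$ satisfies $|w^*|\le1$, and for all $w,w'$,
$$\langle g(w)-g(w'),w-w'\rangle\ge\tfrac12|w-w'|^2,\qquad |g(w)-g(w')|\le\tfrac32|w-w'|.$$

**Assumption 2.** For some finite $m$, the matrices $\sigma(t,w)\in\mathbb R^{d\times m}$ satisfy, for all $t,w,w'$,
$$\|\sigma(t,0)\|_F\le1,\qquad \|\sigma(t,w)-\sigma(t,w')\|_F\le|w-w'|.$$

We use the Frobenius norm because its square is the variance of one stochastic gradient at a fixed point.

**Definition 2.** Let $1\le n\le T$. At each time $t=1,\dots,T$, an algorithm either waits or queries a point $w_t$ and receives (2). It makes at most $n$ queries and then outputs $\hat w$. Its decisions are measurable functions of earlier responses and an independent random seed. It knows $d,n,T,H$, but not $g$ or $\sigma$.

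The minimax error $\mathcal E(d,n,T)$ is the infimum of those $\varepsilon$ for which some algorithm satisfies $\mathbb P(|\hat w-w^*|\le\varepsilon)\ge3/4$ on every instance. We write $\mathcal E_\nabla(d,n,T)$ when $g$ is required to be a gradient.

Clearly $\mathcal E_\nabla\le\mathcal E\le1$. The usual oracle model is the case $n=T$.

### A. Convergence Analysis

Our algorithm is mini-batch SGD with pauses and injected noise. If $n<200$, it outputs $0$. Otherwise, let $\theta=0.99$, let $J$ be the largest integer with $n\theta^{J-1}\ge200$, and put
$$h=\lfloor T/n\rfloor,\qquad n_j=\lfloor n\theta^{J-j}/200\rfloor,\qquad \tau_j=\tau\,\theta^{-3(J-j)}.$$
Here $\tau=\sqrt d\,T^{-\alpha}$ if $H\ne1/2$, and $\tau=0$ if $H=1/2$.

Start from $\bar w_1=0$. Round $j=1,\dots,J$ occupies the next $2n_j$ points of the time grid $h,2h,\dots,nh$. The rounds fit because $\sum_j2n_j\le n$. The algorithm waits through the first $n_j$ points and queries $\bar w_j$ at the remaining ones, which form a set $I_j$. It then sets
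$$\bar w_{j+1}=\Pi\Big[\bar w_j-\frac29\Big(\frac1{n_j}\sum_{t\in I_j}Y_t+\tau_jz_j\Big)\Big], \tag{4}$$
where $\Pi$ projects onto the unit ball and the $z_j\sim\mathcal N(0,I_d/d)$ are independent. The output is $\bar w_{J+1}$.

Define
$$\zeta_j(w)=\frac1{n_j}\sum_{t\in I_j}\sigma(t,w)\xi_t,\qquad \kappa_j=\sup_{\ell\ge hn_j}|\gamma(\ell)|.$$
Let $\mathcal F_j$ be generated by the vectors $O_i=\zeta_i(\bar w_i)+\tau_iz_i$ with $i<j$. For a fixed instance, $\bar w_j$ is $\mathcal F_j$-measurable.

**Lemma 1.** *Let $H\ne1/2$. The conditional covariance of $(\xi_1,\dots,\xi_T)$ given $\mathcal F_j$ is at most its unconditional covariance. Moreover, for $t\in I_j$,*
$$\mathbb E\big|\mathbb E[\xi_t\mid\mathcal F_j]\big|^2\le4d\,\kappa_j^2\sum_{i<j}\tau_i^{-2}.$$

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $3/4$,*
$$|\bar w_{J+1}-w^*|\le C\left(n^{-1/2}+T^{H-1}+\mathbf 1_{\{H\ne1/2\}}\sqrt d\,T^{2H-2}\right).$$

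Both statements are proved in Appendix A.

*Sketch of Proof.* The algorithm makes adaptive linear measurements of $\xi$, so the posterior law of $\xi$ is Gaussian. The injected noise limits how far its mean can move. Since $\sigma$ is Lipschitz, this mean only perturbs the contraction factor of each round, and the perturbations are summable. ∎

### B. Lower Bound Analysis

For $H\ne1/2$, define $T\times T$ matrices by
$$\Gamma_{st}=\gamma(t-s),\qquad K_{st}=1/\gamma(t-s).$$
Then $\Gamma\circ K=\mathbf 1\mathbf 1^\top$, which is the covariance of a signal that is constant in time. This identity lets the noise cancel the statistical trace of such a signal. The next lemma bounds the amount of noise required.

**Lemma 2.** *Let $H\ne1/2$. There are a number $\Lambda\ge1$ with $\Lambda\asymp T^\alpha$ and a positive definite $T\times T$ matrix $P$ such that*
$$-\Lambda P\preceq K\preceq\Lambda P,\qquad P_{tt}\le1,\qquad P_{ss}+P_{tt}-2P_{st}\le(|t-s|/T)^{2\beta}.$$

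**Theorem 2.** *Let $d\ge2$ and $1\le n\le T$.*

1. *If $H\ne1/2$, then $\mathcal E(d,n,T)\ge c\min\{1,\sqrt d\,T^{2H-2}\}$.*
2. *If $H\ne1/2$ and $n\le d/16$, then $\mathcal E_\nabla(d,n,T)\ge c\min\{1,\sqrt{d/n}\,T^{2H-2}\}$.*
3. *For every $H$, $\mathcal E_\nabla(d,n,T)\ge c\,(n^{-1/2}+T^{H-1})$.*

*All three bounds hold for instances in which $g$ and $\sigma(t,\cdot)$ are affine. In parts 1 and 2, the instances also satisfy*
$$\|\sigma(t,w)-\sigma(s,w)\|_F\le(1+|w|)\,(|t-s|/T)^\beta. \tag{5}$$

The complete proofs are in Appendix B.

*Sketch of Proof.* Split $w=(x,y)$. The first block of the drift reveals a Gaussian vector $u$. The second contains $\lambda\langle u,x\rangle v$, where $v$ is a hidden unit vector. A query with $x\approx u$ ought to reveal $v$, but such a query carries the noise through which $u$ was learned. Using $K$, we correlate the two blocks of noise so that their covariance cancels the contribution of $v$ at every pair of times. Lemma 2 makes this possible with $\lambda$ of the stated size. In part 1, the responses are then independent of $v$. In part 2, each response reveals at most one linear measurement of $v$. ∎

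**Corollary 1.** *Let $d\ge2$ and $1\le n\le T$. If $H=1/2$, then $\mathcal E\asymp\mathcal E_\nabla\asymp n^{-1/2}$. If $H\ne1/2$, then*
$$\mathcal E(d,n,T)\asymp\min\left\{1,\ n^{-1/2}+T^{H-1}+\sqrt d\,T^{2H-2}\right\}.$$
*For $H\ne1/2$ and each sufficiently small fixed $\varepsilon$, the least value of $nT^{4-4H}$ for which $\mathcal E_\nabla(d,n,T)\le\varepsilon$ has order $d$, with constants depending on $H$ and $\varepsilon$.*

*Proof.* The first two claims combine Theorems 1 and 2. For the last, part 2 of Theorem 2 forces either $n>d/16$ or $nT^{4-4H}\ge cd/\varepsilon^2$. Both give $nT^{4-4H}\ge cd$. Conversely, Theorem 1 gives accuracy $\varepsilon$ with $n=O(\varepsilon^{-2})$ and $T=O_\varepsilon(d^{1/(4-4H)})$. ∎

**Remark 1.** Among $H\ne1/2$, the exponents of the minimax rate never improve as $H$ increases. The conclusion of [4] about faster convergence therefore cannot be extended to worst-case error over this class. For gradient drifts with $n=T$, our bounds leave a gap. They place the time needed for a small fixed accuracy between orders $d^{1/(5-4H)}$ and $d^{1/(4-4H)}$.

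**Remark 2.** By (5), the hard coefficients vary slowly. In the short-range case, their Hölder exponent $1/2$ lies in the range $(H,1)$ assumed in [4], with a constant that is uniform on bounded sets of weights. Their noise dimension $m$ exceeds $d$.

**Remark 3.** Parts 1 and 2 extend, without (5), to any stationary Gaussian noise whose autocorrelation $\gamma$ never vanishes. Take $P=I$ and $\Lambda=\sum_{|\ell|<T}1/|\gamma(\ell)|$ in the proof, and replace $T^{2H-2}$ by $1/\Lambda$. No such noise admits a dimension-free guarantee under Assumptions 1 and 2.

## IV. Examples

The statements in this section are proved in Appendix C.

### A. SGD Pays for the Dimension Without Time Dependence

Let $H\ne1/2$, $p=d-1\ge1$, and $w=(x,y)\in\mathbb R^p\times\mathbb R$. With $\varsigma=\operatorname{sign}(2H-1)$, take
$$f(w)=\tfrac12|w-w^*|^2,\qquad w^*=(0,-\varsigma),\qquad \sigma(w)=\frac1{\sqrt2}\begin{pmatrix}I_p/\sqrt p&0\\x^\top&1\end{pmatrix}. \tag{6}$$
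This instance satisfies both assumptions. The coefficient is square and is the Cholesky factor of the noise covariance.

**Theorem 3.** *Run (1) on (6) from $w_1=0$, with any deterministic learning rates $\eta_t\in[0,2/3]$. Let $\hat w$ be any fixed convex combination of $w_1,\dots,w_{T+1}$. With probability at least $1/2$,*
$$|\hat w-w^*|\ge c\min\{1,\sqrt d\,T^{2H-2}\}.$$

### B. Additional Structure Reduces the Cost

The hard noise in parts 1 and 2 of Theorem 2 depends on time and is not a gradient field. Neither feature can be dropped from a construction with affine coefficients.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

1. *For every $\varepsilon>0$, there are a horizon $T(\varepsilon,H)$, independent of $d$, and an algorithm that has error at most $\varepsilon$ with probability at least $3/4$ whenever $\sigma$ does not depend on $t$.*
2. *Suppose $\sigma(t,w)\xi_t=\sigma(t,0)\xi_t+N_tw$, where the random matrices $N_t$ are symmetric. Then algorithm (4) with $\tau=0$ has error at most $e^{C\sqrt{\log(2d)}}(n^{-1/2}+T^{H-1})$ with probability at least $3/4$.*

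## V. Conclusion and Future Work

For strongly monotone drifts and Lipschitz coefficients, fractional memory adds the term $\sqrt d\,T^{2H-2}$ to the minimax error. Growth and Lipschitz conditions of the type used in [4], measured in the Frobenius norm, therefore cannot give dimension-free convergence. This is a limit of the model. It does not apply to independently sampled mini-batches, whose noise is centered given the past.

Two questions remain open: the exact exponent of $d$ for gradient drifts when $n=T$, and the minimax error when the noise is a nonlinear gradient field.

## Appendix A

*Proof of Lemma 1.* Stack the noise into a Gaussian vector $\xi$ with covariance $\Sigma$. We have $O_i=L_i\xi+\tau_iz_i$, where the matrix $L_i$ is a function of $O_1,\dots,O_{i-1}$. Given $\xi$, the density of $(O_i)_{i<j}$ is proportional to
$$\prod_{i<j}\exp\left(-\frac{d\,|O_i-L_i\xi|^2}{2\tau_i^2}\right).$$
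As a function of $\xi$, this is the same likelihood as if the realized $L_i$ had been fixed in advance. By Bayes' formula, the posterior is Gaussian with covariance
$$\Sigma-\Sigma L^\top(L\Sigma L^\top+V)^{-1}L\Sigma\preceq\Sigma,$$
where $L$ stacks the $L_i$ and $V=\operatorname{diag}(\tau_i^2I_d/d)_{i<j}$.

The block row of $\Sigma L^\top$ belonging to $\xi_t$ is $M=(M_1,\dots,M_{j-1})$, with
$$M_i=\frac1{n_i}\sum_{s\in I_i}\gamma(t-s)\,\sigma(s,\bar w_i)^\top.$$
For $t\in I_j$, every lag in this sum is at least $hn_j$. Also $\|\sigma(s,\bar w_i)\|_F\le2$, so $\|M_i\|_F\le2\kappa_j$. The law of total variance now gives
$$\mathbb E\big|\mathbb E[\xi_t\mid\mathcal F_j]\big|^2=\mathbb E\operatorname{tr}\left[M(L\Sigma L^\top+V)^{-1}M^\top\right]\le\mathbb E\operatorname{tr}\left[MV^{-1}M^\top\right]\le4d\kappa_j^2\sum_{i<j}\tau_i^{-2}.\qquad∎$$

*Proof of Theorem 1.* For $n<200$ the output $0$ meets the bound, so let $n\ge200$. The definitions give
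$$n_j\ge n\theta^{J-j}/400,\qquad hn_j\ge T\theta^{J-j}/800,\qquad \theta^J<200/n. \tag{7}$$

**Noise at a fixed point.** Put $r_j^2=n_j^{-2}\sum_{s,t\in I_j}|\gamma(t-s)|$. For deterministic matrices $A_t$,
$$\mathbb E\Big|\frac1{n_j}\sum_{t\in I_j}A_t\xi_t\Big|^2=\frac1{n_j^2}\sum_{s,t\in I_j}\gamma(t-s)\operatorname{tr}(A_sA_t^\top)\le r_j^2\max_t\|A_t\|_F^2. \tag{8}$$
If $H\le1/2$, then $\gamma$ is absolutely summable and $r_j^2\le C/n_j$. If $H>1/2$, then (3) gives $r_j^2\le1/n_j+C(hn_j)^{-\alpha}$. In both cases, by (7),
$$r_j\le C(n^{-1/2}+T^{H-1})\,\theta^{-(J-j)}. \tag{9}$$

**The predictable part.** For $t\in I_j$, let $\hat\xi_t=\mathbb E[\xi_t\mid\mathcal F_j]$, and put $\delta_j=n_j^{-1}\sum_{t\in I_j}|\hat\xi_t|$. If $H=1/2$, these $\xi_t$ are independent of $\mathcal F_j$, so $\delta_j=0$. Otherwise, (3) and (7) give $\kappa_j\le CT^{-\alpha}\theta^{-2(J-j)}$, and Lemma 1 yields
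$$\mathbb E\delta_j\le C\sqrt d\,T^{-\alpha}\theta^{-2(J-j)}\cdot\tau^{-1}\theta^{3(J-j)}=C\theta^{J-j}.$$
Hence $\mathbb E\sum_j\delta_j\le C$.

**The recursion.** By Assumption 1, the map $w\mapsto w-\frac29g(w)$ is a contraction with factor $q=\sqrt{8/9}<\theta^3$. Let $\Delta_j=|\bar w_j-w^*|\le2$ and $A_t=\sigma(t,\bar w_j)-\sigma(t,w^*)$, so that $\|A_t\|_F\le\Delta_j$. Decompose
$$\zeta_j(\bar w_j)=\zeta_j(w^*)+\frac1{n_j}\sum_{t\in I_j}A_t(\xi_t-\hat\xi_t)+\frac1{n_j}\sum_{t\in I_j}A_t\hat\xi_t.$$
The first term has expected norm at most $2r_j$ by (8). The same holds for the second, because $A_t$ is $\mathcal F_j$-measurable and conditioning on $\mathcal F_j$ does not increase the covariance. The third has norm at most $\delta_j\Delta_j$.

Since $\Pi$ is nonexpansive and $q+\frac29\delta_j\le qe^{\delta_j}$, we obtain
$$\Delta_{j+1}\le qe^{\delta_j}\Delta_j+U_j,\qquad U_j\ge0,\qquad\mathbb EU_j\le4r_j+\tau_j.$$
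Iterating from $\Delta_1\le1$ gives
$$\Delta_{J+1}\le\exp\Big(\sum_j\delta_j\Big)\Big(q^J+\sum_jq^{J-j}U_j\Big). \tag{10}$$
By (7), (9) and $q<\theta^3$, the second factor has expectation at most $C(n^{-1/2}+T^{H-1}+\tau)$. Apply Markov's inequality to this factor and to $\sum_j\delta_j$, each with failure probability $1/8$. ∎

## Appendix B

*Proof of Lemma 2.* Put $c_H=H(2H-1)$. By (3), and because $\gamma$ never vanishes,
$$1/\gamma(\ell)=|\ell|^\alpha/c_H+e(\ell),\qquad |e(\ell)|\le C(1+|\ell|)^{\alpha-2}.$$
Note that $\alpha\ne1$ and $2\beta=\min\{1,\alpha\}$. Bounding row sums, the symmetric matrix $(e(t-s))_{s,t\le T}$ has norm at most $C_1T^{\alpha-2\beta}$.

Let $R$ be the covariance matrix, at times $1,\dots,T$, of FBM with the complementary parameter $1-H=\alpha/2$. With $\varphi_t=(t/T)^\alpha$,
$$|t-s|^\alpha=T^\alpha(\varphi_s+\varphi_t)-2R_{st}.$$
Since $\pm(\varphi\mathbf 1^\top+\mathbf 1\varphi^\top)\preceq\varphi\varphi^\top+\mathbf 1\mathbf 1^\top$, we have $\pm K\preceq Q$ for the positive definite matrix
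$$Q=|c_H|^{-1}\left[T^\alpha(\varphi\varphi^\top+\mathbf 1\mathbf 1^\top)+2R\right]+C_1T^{\alpha-2\beta}I.$$
Its diagonal entries are at most $CT^\alpha$. For $s\ne t$, put $z=|t-s|/T\in[1/T,1]$. Then $|\varphi_t-\varphi_s|\le2z^{2\beta}$, and
$$Q_{ss}+Q_{tt}-2Q_{st}=\frac{T^\alpha}{|c_H|}\left[(\varphi_t-\varphi_s)^2+2z^\alpha\right]+2C_1T^{\alpha-2\beta}\le CT^\alpha z^{2\beta}.$$
Take $\Lambda=CT^\alpha$ with $C\ge1$ large enough, and set $P=Q/\Lambda$. ∎

*Proof of Theorem 2, parts 1 and 2.* For part 1, set $\iota=0$ and $k=1$. For part 2, set $\iota=1$ and $k=4(n+1)\le d/2$. In both cases let
$$p=d-k,\qquad w=(x,y)\in\mathbb R^p\times\mathbb R^k,\qquad \lambda=\min\{1,\sqrt{p/k}/\Lambda\}.$$
Since $p\ge d/2$, it suffices to show that no algorithm attains accuracy $2^{-17}\lambda$ with probability $3/4$ on every instance.

**Step 1: the drift.** For $u\in\mathbb R^p$ and a unit vector $v\in\mathbb R^k$, define
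$$g(x,y)=\Big(x-(1+\iota\lambda\langle v,y\rangle)\,u,\ \ y-\lambda\langle u,x\rangle\,v\Big).$$
If $\iota=1$, this is the gradient of $\frac12|w|^2-\langle u,x\rangle(1+\lambda\langle v,y\rangle)$.

Call $u$ admissible if $2^{-8}\le|u|\le1/2$. For such $u$, the Jacobian of $g$ differs from the identity by a matrix of norm $\lambda|u|\le1/2$, and $|w^*|\le2|g(0)|\le1$. So Assumption 1 holds. Solving $g=0$ gives
$$y^*=\vartheta v,\qquad \vartheta=\frac{\lambda|u|^2}{1-\iota\lambda^2|u|^2}\ge2^{-16}\lambda. \tag{11}$$

**Step 2: a positive semidefinite matrix.** Index $\mathbb R^{k+1}$ by $0,\dots,k$, and put
$$b=(1,\lambda v),\qquad S=bb^\top-e_0e_0^\top,\qquad D=\tfrac12\operatorname{diag}(1,p/k,\dots,p/k).$$
With $\omega=\lambda\sqrt{k/p}\le1/\Lambda\le1$,
$$D^{-1/2}SD^{-1/2}=\begin{pmatrix}0&2\omega v^\top\\2\omega v&2\omega^2vv^\top\end{pmatrix}$$
has norm at most $4/\Lambda$. Hence $S'=\Lambda S/64$ satisfies $\pm S'\preceq D$. By Lemma 2, $K'=K/\Lambda$ satisfies $\pm K'\preceq P$. For either choice of sign,
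$$2(P\otimes D\pm K'\otimes S')=(P+K')\otimes(D\pm S')+(P-K')\otimes(D\mp S')\succeq0.$$
It follows that
$$\Theta:=P\otimes D-\tfrac1{64}K\otimes S\qquad\text{satisfies}\qquad0\preceq\Theta\preceq2P\otimes D.$$
Write $\Theta$ as the Gram matrix of vectors $a_{t,i}\in\mathbb R^r$, where $r=T(k+1)$, by taking the columns of $\Theta^{1/2}$. For every $\rho\in\mathbb R^T$,
$$\Big|\sum_t\rho_ta_{t,i}\Big|^2\le2D_{ii}\,\rho^\top P\rho. \tag{12}$$

**Step 3: the noise.** Let $m=pr$, arrange $\xi_t$ as a $p\times r$ matrix $\Xi_t$, and put $Z^i_t=p^{-1/2}\Xi_ta_{t,i}\in\mathbb R^p$. Define $\sigma$ by
$$\sigma(t,w)\xi_t=-\Big((1+\iota\lambda\langle v,y\rangle)Z_t^0,\ \ \big(\langle Z^i_t,x\rangle\big)_{i=1}^k\Big).$$
This expression is linear in $\xi_t$ and affine in $w$. The maps $\Xi\mapsto p^{-1/2}\Xi a$ and $\Xi\mapsto p^{-1/2}x^\top\Xi a$ have squared Frobenius norms $|a|^2$ and $|x|^2|a|^2/p$. So (12) gives
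$$\Big\|\sum_t\rho_t\sigma(t,0)\Big\|_F^2\le\rho^\top P\rho,\qquad \Big\|\sum_t\rho_t\big(\sigma(t,w)-\sigma(t,0)\big)\Big\|_F^2\le|w|^2\rho^\top P\rho.$$
By Lemma 2, the choice $\rho=e_t$ proves Assumption 2, and $\rho=e_t-e_s$ proves (5).

**Step 4: exact masking.** Put $X^i_t=b_iu+Z^i_t$. The response to a query $(x,y)$ at time $t$ is
$$Y_t=\Big(x-(1+\iota\lambda\langle v,y\rangle)X^0_t,\ \ \big(y_i-\langle X^i_t,x\rangle\big)_{i=1}^k\Big). \tag{13}$$
Now draw $u\sim\mathcal N(0,I_p/(64p))$ and $v$ uniformly from the unit sphere, independently of each other, of $\xi$, and of the seed. Given $v$, the family $X=(X^i_t)$ is centered Gaussian, and
$$\mathbb E\left[X^i_s(X^j_t)^\top\mid v\right]=\left[\frac{b_ib_j}{64}+\gamma(t-s)\Big(P_{st}D_{ij}-\frac{K_{st}S_{ij}}{64}\Big)\right]\frac{I_p}p.$$
Since $\gamma(t-s)K_{st}=1$, the bracket equals
$$\tfrac1{64}\mathbf 1_{\{i=j=0\}}+\gamma(t-s)P_{st}D_{ij},$$
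which does not involve $v$. Therefore $X$ is independent of $v$.

**Step 5: the output cannot locate $v$.** Let $\hat y$ be the second block of the output, and let $\mathcal A$ be the event $\langle\hat y,v\rangle\ge\frac{\sqrt3}2|\hat y|>0$. We claim that $\mathbb P(\mathcal A)\le1/2$.

If $\iota=0$, then (13) shows that $\hat y$ is a function of $X$ and the seed. It is independent of the random sign $v$, which proves the claim.

If $\iota=1$, condition on $X$ and the seed. By (13), each response depends on $v$ only through $\langle v,y\rangle$. Apply Gram–Schmidt to the second blocks of the queries, followed by $\hat y$, and complete the result to $n+1$ orthonormal vectors $o_1,\dots,o_{n+1}$. Each $o_j$ is determined by the values $\langle v,o_i\rangle$ with $i<j$. By induction, given these values, the remaining component of $v$ is uniform on a sphere in the orthogonal complement of $o_1,\dots,o_{j-1}$.

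Thus $(\langle v,o_j\rangle)_{j\le n+1}$ has the law of the first $n+1$ coordinates of $v$, and
$$\mathbb E\sum_j\langle v,o_j\rangle^2=(n+1)/k=1/4.$$
On $\mathcal A$ this sum is at least $3/4$. Hence $\mathbb P(\mathcal A)\le1/3$.

**Step 6: conclusion.** The variable $64p|u|^2$ has the $\chi^2_p$ law. Markov's inequality gives $\mathbb P(|u|>1/2)\le1/16$. The Chernoff bound $\mathbb P(\chi_p^2\le\delta p)\le(e\delta)^{p/2}$, with $\delta=2^{-10}$, gives $\mathbb P(|u|<2^{-8})\le1/16$. So $u$ is admissible with probability at least $7/8$.

For admissible $u$, accuracy $2^{-17}\lambda$ implies $|\hat y-\vartheta v|\le\vartheta/2$ by (11), and this implies $\mathcal A$. An algorithm that succeeds with probability $3/4$ on every instance would give $\mathbb P(\mathcal A)\ge\frac78\cdot\frac34>\frac12$. This contradicts Step 5. ∎

*Proof of Theorem 2, part 3.* We use the standard two-point method with $g_\pm(w)=w\mp\delta e_1$. An algorithm with accuracy smaller than $\delta$ at confidence $3/4$ forces the two transcript laws to have total variation distance at least $1/2$.

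First take $\sigma(t,w)=e_1e_t^\top\in\mathbb R^{d\times T}$. The scalar noises are independent and standard normal, so the Kullback–Leibler divergence is at most $2n\delta^2$. By Pinsker's inequality, the total variation distance is at most $\delta\sqrt n$. Choosing $\delta=1/(4\sqrt n)$ gives the first term. For $H=1/2$ it also gives the second, since $n\le T$.

For $H\ne1/2$, write $P_{st}=\langle a_s,a_t\rangle$ and take $\sigma(t,w)=e_1a_t^\top$. The scalar noise has the positive definite covariance $W=\Gamma\circ P$. The Schur product theorem gives $\Gamma\circ(\Lambda P-K)\succeq0$, that is, $\mathbf 1\mathbf 1^\top\preceq\Lambda W$. Hence $\mathbf 1^\top W^{-1}\mathbf 1\le\Lambda$. Even with all $T$ observations, the divergence is at most $2\delta^2\Lambda$. Choose $\delta=1/(4\sqrt\Lambda)\asymp T^{H-1}$. ∎

## Appendix C

*Proof of Theorem 3.* For $s<t$, put $\pi_{s,t}=\eta_s\prod_{s<r<t}(1-\eta_r)\ge0$. Let $\xi'_t$ consist of the first $p$ coordinates of $\xi_t$. The first block of (1) gives $x_t=-(2p)^{-1/2}\sum_{s<t}\pi_{s,t}\xi'_s$. Substituting into the second block,
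$$\mathbb Ey_{t+1}-y^*=(1-\eta_t)(\mathbb Ey_t-y^*)+\eta_t\frac{\sqrt p}2\sum_{s<t}\pi_{s,t}\gamma(t-s).$$
We have $y_1-y^*=\varsigma$, and every $\gamma(t-s)$ here has sign $\varsigma$. Therefore
$$\varsigma(\mathbb Ey_t-y^*)=\prod_{s<t}(1-\eta_s)+\frac{\sqrt p}2\sum_{s<r<t}\pi_{s,r}\pi_{r,t}|\gamma(r-s)|.$$

Let $G_t$ count the successes in independent trials with probabilities $\eta_1,\dots,\eta_{t-1}$. The product above equals $\mathbb P(G_t=0)$. The number $\pi_{s,r}\pi_{r,t}$ is the probability that the last two successes occur at $s$ and $r$. Using (3), for $t\le T+1$ we get
$$\varsigma(\mathbb Ey_t-y^*)\ge\mathbb P(G_t=0)+c\sqrt d\,T^{-\alpha}\,\mathbb P(G_t\ge2).$$

If $\eta_s\le1/2$ for all $s<t$, then $\mathbb P(G_t\text{ is odd})=\frac12\big(1-\prod_{s<t}(1-2\eta_s)\big)\le\frac12$. If some $\eta_s$ lies in $[1/2,2/3]$, conditioning on the other trials gives $\mathbb P(G_t=1)\le2/3$. In both cases $\mathbb P(G_t\ne1)\ge1/3$. Taking the convex combination,
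$$|\mathbb E\hat y-y^*|\ge c\min\{1,\sqrt d\,T^{-\alpha}\}.$$

The variable $F=\hat y-y^*$ is a polynomial of degree at most two in a Gaussian vector. For every nonzero polynomial of this kind, the Carbery–Wright inequality [18] states that
$$\mathbb P\big(|F|\le\delta(\mathbb EF^2)^{1/2}\big)\le C_0\sqrt\delta,$$
with $C_0$ absolute. Since $(\mathbb EF^2)^{1/2}\ge|\mathbb EF|$, a small constant $\delta$ completes the proof. ∎

*Proof of Proposition 1, part 1.* Fix $\delta>0$ and an integer $J$. We construct deterministic weight sequences $\rho^1,\dots,\rho^J$, supported on successive finite time intervals. Each will sum to one, and the vectors $\bar\xi_j=\sum_t\rho^j_t\xi_t$ will be independent, with covariance at most $\delta^2I_m$.

Suppose the first $j-1$ sequences end by time $t_0$. For $t>t_0$, define
$$\phi(t)=\Big(\sum_s\rho^i_s\gamma(t-s)\Big)_{i<j},$$
which tends to zero as $t\to\infty$. Choose times $t_1,\dots,t_r>t_0$ such that the $\phi(t_l)$ form a basis of the span of all these vectors. The average of $\phi$ over $t_0<t\le t_0+N$ equals $\sum_la_l\phi(t_l)$, where every $a_l\to0$ as $N\to\infty$.

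Take uniform weights $1/N$ on this interval and subtract $a_l$ at time $t_l$. The resulting noise combination is uncorrelated with the earlier ones, and hence independent of them. The sum of its weights tends to one, and each coordinate has standard deviation at most $N^{H-1}+\sum_l|a_l|\to0$. Normalizing for large $N$ gives $\rho^j$.

Query $\bar w_j$ throughout the $j$th interval, starting from $\bar w_1=0$. Because $\sigma$ does not depend on time,
$$\sum_t\rho_t^jY_t=g(\bar w_j)+\sigma(\bar w_j)\bar\xi_j.$$
Use this vector in place of the average in (4), with no injected noise. Then $\bar\xi_j$ is independent of $\bar w_j$, so $\mathbb E\Delta_{j+1}\le q\,\mathbb E\Delta_j+2\delta$. Choose $J$ and $\delta$ with $q^J+2\delta/(1-q)\le\varepsilon/4$, and apply Markov's inequality. None of these choices depends on $d$ or $m$. ∎

*Proof of Proposition 1, part 2.* Again we may assume $n\ge200$. Let $\bar N_j=n_j^{-1}\sum_{t\in I_j}N_t$. This is a centered symmetric Gaussian matrix, and (8) gives $\|\mathbb E\bar N_j^2\|\le r_j^2$. Every centered symmetric Gaussian $d\times d$ matrix $N$ satisfies $\mathbb E\|N\|\le(2\|\mathbb EN^2\|\log(2d))^{1/2}$ [19, Theorem 4.1.1].

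Since $\zeta_j(\bar w_j)=\zeta_j(w^*)+\bar N_j(\bar w_j-w^*)$, inequality (10) holds with $\delta_j=\|\bar N_j\|$ and $U_j=|\zeta_j(w^*)|$. We have $n_j\ge\theta^{1-j}/2$ and $r_j\le Cn_j^{-\beta}$, so $\sum_jr_j\le C$. Thus $\mathbb E\sum_j\delta_j\le C\sqrt{\log(2d)}$. The two applications of Markov's inequality after (10) finish the proof. ∎

## References

[1] H. E. Hurst, "Long-term storage capacity of reservoirs," *Trans. Amer. Soc. Civil Eng.*, vol. 116, 1951.

[2] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.

[3] F. Bach and E. Moulines, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," in *Proc. NeurIPS*, 2011.

[4] C. Tan, J. Zhang, and J. Liu, "Understanding short-range memory effects in deep neural networks," arXiv:2105.02062, 2021.

[5] Y. Mishura and G. Shevchenko, "The rate of convergence for Euler approximations of solutions of stochastic differential equations driven by fractional Brownian motion," *Stochastics*, vol. 80, 2008.

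[6] V. Anantharam and V. S. Borkar, "Stochastic approximation with long range dependent and heavy tailed noise," *Queueing Syst.*, vol. 71, 2012.

[7] S. Chandak, A. K. Yadav, A. Özgür, and N. Bambos, "Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis," arXiv:2603.19648, 2026.

[8] A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan, "Gradient descent with linearly correlated noise: Theory and applications to differential privacy," in *Proc. NeurIPS*, 2023.

[9] A. Lucchi, F. Proske, A. Orvieto, F. Bach, and H. Kersting, "On the theoretical properties of noise correlation in stochastic optimization," arXiv:2209.09162, 2022.

[10] D. Huo, Y. Chen, and Q. Xie, "Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes," in *Proc. ACM SIGMETRICS*, 2023.

[11] C. K. Lauand and S. Meyn, "The curse of memory in stochastic approximation," in *Proc. IEEE CDC*, 2023.

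[12] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, "Ergodic mirror descent," *SIAM J. Optim.*, vol. 22, 2012.

[13] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *Proc. STOC*, 2014.

[14] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *Proc. FOCS*, 2015.

[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," in *Proc. STOC*, 2015.

[16] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[17] B. B. Mandelbrot and J. W. Van Ness, "Fractional Brownian motions, fractional noises and applications," *SIAM Rev.*, vol. 10, 1968.

[18] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

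[19] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.
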